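# Quadratic Convergence Without Nondegeneracy in the Unconstrained Minimization of Analytic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an algorithm which, for every real analytic function on $\mathbb R^n$ with a bounded initial level set, converges quadratically to a local minimum point. The limit may be singular or nonisolated. The average number of evaluations per iteration is bounded by a constant depending on the problem. We then ask how many evaluations a deterministic method needs, asymptotically, to double the number of correct digits of a strict minimum point of order $m$. For fixed $n$ the worst case answer is $(\log m)^c$, up to a power of $\log\log m$, where $c$ is the smaller of $n-1$ and the corank of the Hessian. Arithmetic is exact, and only evaluations are counted.

## Introduction

Second order methods can lose both their speed and their ability to recognize a minimum where the Hessian is singular. Mukai and Polak [13] sought a quadratically convergent method that keeps away from saddle and inflection points. They obtained second order necessary conditions at all accumulation points, and a quadratic rate at sufficiently nonsingular minima. Their method is, however, at best linearly convergent on $x^4$. On $x^3+x^4$ it converges to the inflection point from every $x_0\in(0,1/4)$.

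Later work has removed parts of this difficulty. Necessary conditions of a fixed higher order can be enforced [1], [4], but they do not imply minimality. Fast local convergence is known under error bounds [11], [15], for uniformly convex functions when enough derivatives are supplied [5], and for special singularities [6], including corank one polynomial systems [8]. Deflation [7], [10], [12] restores local quadratic convergence for singular polynomial systems by using derivatives whose order grows with the degeneracy. In one variable, Schröder's iteration [16], [17] handles any multiplicity at a fixed cost per step. To our knowledge, the corresponding cost in several variables has not been determined.

Our algorithm combines interpolation and high order regularization, as in [4], with the observation of Kort and Bertsekas [9] that a high power proximal term raises the order of convergence. Our cheaper local iteration starts from Euler's identity for homogeneous functions, as Schröder's does. Our lower bound uses perturbations that vanish at earlier evaluation points, as in [3]. The main new steps are Lemmas 4 and 6.

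We prove the following for analytic functions with a bounded initial level set.

(i) The algorithm converges quadratically to a local minimum point, with no nondegeneracy assumption (Theorems 1 and 2).

(ii) At a strict minimum point of order $m$, $O((\log m)^c)$ gradient evaluations per doubling of the digits suffice, with $n$ fixed and $c$ as in the abstract (Theorems 3 and 4).

(iii) No deterministic method using second derivatives can lower the exponent $c$ (Theorem 5). In particular, for $n\ge2$ no bound on this cost holds for all analytic functions.

These results are asymptotic. The algorithm in (i) minimizes a known polynomial model over a ball, and that work is not counted. We give no bound on the time taken to reach the final phase. Even testing local minimality is NP-hard [14].

## 2. Preliminaries

The problem is

$$\min\{f(x)\mid x\in\mathbb R^n\}.\tag{1}$$

Throughout, $f$ is real analytic and $\mathcal L=\{x\mid f(x)\le f(x_0)\}$ is bounded. We write $g$ and $H$ for the gradient and Hessian, $\|\cdot\|$ for the Euclidean norm, and $\log$ for the logarithm to base 2.

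**Definition 1:** Let $m\ge2$ be an integer. A local minimum point $x^*$ has *order at most* $m$ if, for some $\gamma>0$ and all $x$ near $x^*$,

$$\|g(x)\|\ge\gamma\|x-x^*\|^{m-1}.\tag{2}$$

Its *defect* is $\min\{n-\operatorname{rank}H(x^*),\,n-1\}$. We denote by $\mathcal F(n,c,m)$ the class of problems $(f,x_0)$ in which every local minimum point in $\mathcal L$ has order at most $m$ and defect at most $c$. ¤

**Definition 2:** A *method* is a deterministic rule which, given $x_0$, evaluates $(f,g,H)$ at a sequence of adaptively chosen points and reports an estimate after each evaluation. Suppose the estimates converge to a local minimum point $x^*$. Let $N(\varepsilon)$ be the first index from which all estimates are within $\varepsilon$ of $x^*$. The *price* of the method on the problem is

$$\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{\log\log(1/\varepsilon)}.\tag{3}$$

If the estimates do not converge to a local minimum point, the price is infinite. ¤

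Thus Newton's method has price at most 1 when it converges to a nonsingular minimum point. We shall use the following consequences of the inequalities of Łojasiewicz (see [2], Section 6).

**Proposition 1:** (a) Let $f^*\le f(x_0)$ and suppose that $S=\{x\mid f(x)\le f^*\}$ is nonempty. Then there are $C,\mu\ge1$ such that

$$\operatorname{dist}(x,S)^\mu\le C\max\{f(x)-f^*,0\}\qquad\forall x\in\mathcal L.$$

(b) All critical points sufficiently close to a given one have the same value of $f$.

(c) Every strict local minimum point has finite order. ¤

Next we define the model. Given $x$, an integer $q\ge2$ and $\eta>0$, put $\theta_l=l\eta/(2q)$ and $\omega_j(t)=\prod_{0\le l<j}(t-\theta_l)$. Let $f_\alpha$ be the divided difference of $f(x+\cdot)$ taken on the nodes $\theta_0,\dots,\theta_{\alpha_k}$ in the $k$th variable, $k=1,\dots,n$. Set

$$M(h;x,q,\eta)=\sum_{|\alpha|\le2q}f_\alpha\prod_{k=1}^n\omega_{\alpha_k}(h_k).\tag{4}$$

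This requires $\binom{n+2q}{n}$ values of $f$, and $M(0;x,q,\eta)=f(x)$.

**Proposition 2:** There is an $\bar r\in(0,1)$ such that, for all $x\in\mathcal L$ and $q\ge2$,

$$|f(x+h)-M(h;x,q,\eta)|\le\tfrac14r^q\quad\text{whenever } r=\max\{\|h\|,\eta\}\le\bar r.\tag{5}$$

**Proof:** By compactness there are $A\ge1$ and $\rho\in(0,1]$ such that, for $x\in\mathcal L$, we have $f(x+h)=\sum c_\beta h^\beta$ on $\|h\|_\infty<\rho$, with $\sum_{|\beta|=j}|c_\beta|\le A\rho^{-j}$.

Expand $h^\beta$ completely in Newton form, taking any further nodes in $[0,\eta]$. The term with index $\alpha\le\beta$ has absolute value at most $\prod_k\binom{\beta_k}{\alpha_k}\eta^{\beta_k-\alpha_k}(2r)^{\alpha_k}$. These bounds sum to at most $(3r)^{|\beta|}$, and (4) retains every term when $|\beta|\le2q$. Hence, for $r\le\bar r=\rho^2/(36A)$, the error is at most

$$A\sum_{j>2q}(3r/\rho)^j\le A(3r/\rho)^{2q}\le\tfrac14r^q.\qquad ¤$$

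## 3. The Algorithm: Statement and Convergence

The algorithm needs no constants of the problem.

**Algorithm**

**Data:** $x_0\in\mathbb R^n$.

**Step 0:** Set $i=0$, $\kappa=2$, $\eta_{-1}=1/2$, $t_{-1}=1$.

**Step 1:** If $g(x_i)=0$, set $\eta_i=\eta_{i-1}^2$; else set $\eta_i=\min\{\eta_{i-1}^2,\|g(x_i)\|^2\}$.

**Step 2:** If $i=2^j$ for an integer $j$, set $q_i=\max\{\kappa,j\}$; else set $q_i=\kappa$. Form $M_i=M(\cdot\,;x_i,q_i,\eta_i)$ and set $\Delta=1$.

**Step 3:** Compute a global minimizer $h$ of $M_i(h)+\|h\|^{q_i}$ on $\|h\|\le\Delta$. Set $t=\max\{\|h\|,\eta_i\}$.

**Step 4:** If

$$f(x_i+h)\le M_i(h)+\tfrac14t^{q_i},\tag{6}$$

set $h_i=h$, $t_i=t$ and go to step 5; else halve $\Delta$ and go to step 3.

**Step 5:** If $f(x_i+h_i)<f(x_i)$, set $x_{i+1}=x_i+h_i$; else set $x_{i+1}=x_i$.

**Step 6:** If $t_i>2t_{i-1}^2$, increase $\kappa$ by 1. Increase $i$ by 1 and go to step 1. ¤

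**Comment:** Step 6 raises the degree until convergence is quadratic. The rare iterations $i=2^j$ exclude degenerate saddle and inflection points.

Clearly $x_i\in\mathcal L$ and $\eta_i\to0$.

**Lemma 1:** The loop in steps 3 and 4 is finite. If $\eta_i\le\bar r$, it ends with $\Delta\ge\bar r/2$, and for every $y$ with $\|y-x_i\|\le\bar r/2$,

$$f(x_{i+1})+\tfrac34t_i^{q_i}\le f(y)+\tfrac94\max\{\|y-x_i\|,\eta_i\}^{q_i}.\tag{7}$$

**Proof:** Since $M_i(0)=f(x_i)$ and $t\ge\eta_i>0$, (6) holds for small $\Delta$. If $\eta_i\le\bar r$, it holds by (5) as soon as $\Delta\le\bar r$. This proves the first two assertions.

Let $r$ be the maximum in (7), and let $q=q_i$. The vector $y-x_i$ is feasible in step 3, so (5) and (6) give

$$f(x_{i+1})-\tfrac14t_i^q+\|h_i\|^q\le M_i(h_i)+\|h_i\|^q\le f(y)+\tfrac54r^q.$$

Since $\|h_i\|^q\ge t_i^q-r^q$, (7) follows. ¤

We introduce the notation

$$f^*=\lim f(x_i),\quad S=\{x\mid f(x)\le f^*\},\quad d_i=\operatorname{dist}(x_i,S),\quad r_i=\max\{d_i,\eta_i\}.$$

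All accumulation points of $\{x_i\}$ lie in $S$, so $r_i\to0$.

**Lemma 2:** The counter $\kappa$ is increased only finitely often. For all large $i$,

$$t_i\le2r_i,\qquad t_{i+1}\le2t_i^2.\tag{8}$$

**Proof:** For large $i$, apply (7) with $y$ a point of $S$ nearest to $x_i$. Since $f(y)\le f^*\le f(x_{i+1})$, we obtain

$$t_i^{q_i}\le3r_i^{q_i},\qquad f(x_{i+1})-f^*\le3r_i^{q_i}.\tag{9}$$

The first inequality gives $t_i\le2r_i$, so $t_i\to0$.

Suppose that $\kappa\to\infty$. Then eventually $q_i\ge3\mu$, and (9) with Proposition 1(a) gives $d_{i+1}=O(r_i^3)$. Since $d_i\le t_i+d_{i+1}$ and $\eta_i\le t_i$, it follows that $r_i\le2t_i$ for large $i$. Hence $d_{i+1}\le t_i^2$ for large $i$. Also $\eta_{i+1}\le\eta_i^2\le t_i^2$. Therefore $t_{i+1}\le2r_{i+1}\le2t_i^2$ for all large $i$, and step 6 stops increasing $\kappa$. This is a contradiction.

Thus $\kappa$ is eventually constant, which by step 6 gives the second inequality in (8). ¤

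**Theorem 1:** Let $f$ be real analytic and $\mathcal L$ bounded. Then the sequence constructed by the Algorithm converges to a local minimum point $x^*$ of $f$.

**Proof:** We have $\|x_{i+1}-x_i\|\le t_i$ and $t_i\to0$. By (8), the sequence converges to some $x^*$, and

$$\|x_i-x^*\|\le2t_i\quad\text{for all large }i.\tag{10}$$

Let $\|y-x^*\|\le\bar r/4$. For large $i$, (7) gives $f(x_{i+1})\le f(y)+\frac94(\bar r/2)^{q_i}$. Along $i=2^j$ we have $q_i\to\infty$, and hence $f(x^*)\le f(y)$. ¤

## 4. Rate of Convergence

**Theorem 2:** Under the assumptions of Theorem 1, there is an $i_0$ such that

$$\|x_{i+1}-x^*\|\le16\|x_i-x^*\|^2\quad\text{for all }i\ge i_0.\tag{11}$$

The first $i$ iterations use $O(i)$ evaluations, with a constant depending on the problem. In particular, the Algorithm has finite price.

**Proof:** Let $i$ be large. If $g(x_i)=0$, then $f(x_i)=f^*$ by Proposition 1(b). Step 5 then never moves again, so $x_i=x_{i+1}=x^*$.

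Otherwise $\eta_i\le\|g(x_i)\|^2\le\|x_i-x^*\|$, because $g(x^*)=0$. Also $d_i\le\|x_i-x^*\|$. By (8) and (10),

$$\|x_{i+1}-x^*\|\le2t_{i+1}\le4t_i^2\le16r_i^2\le16\|x_i-x^*\|^2.$$

By Lemmas 1 and 2, both $\kappa$ and the number of passes through step 4 per iteration are bounded. Iteration $2^j$ uses $O(j^n)$ further evaluations, and these add up to $o(i)$ over $2^j\le i$. ¤

## 5. An Upper Bound on the Price

Theorem 2 does not say how large the price is. We now construct a much cheaper iteration near a point $x^*$ satisfying (2).

A *formula* has inputs $p\in\mathbb R^n$ and $s\in\mathbb R$ and computes a finite list of scalars. Each scalar is one of the following:

- $s$, or a rational constant;
- the sum, product or quotient of two earlier scalars;
- a component of $g(p+u)$, where the components of the *displacement* $u$ are earlier scalars.

Some scalars are designated as outputs. The *cost* is the number of evaluations of $g$. There are only countably many formulas.

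Let $\Lambda$ be a coordinate subspace of $\mathbb R^n$. Let $\mathcal O_\Lambda$ be the ring of germs at the origin of analytic functions of $(s,\xi)\in\mathbb R\times\Lambda$. A *unit* is a germ that is nonzero at the origin. We analyze formulas by substituting

$$p=x^*+s\xi,\qquad\xi\in\Lambda.\tag{12}$$

**Definition 3:** A formula is *regular on* $\Lambda$ if, as its scalars are computed in turn under (12), every divisor is an integer power of $s$ times a unit, and every displacement has components in $s\mathcal O_\Lambda$. All its scalars then lie in $\mathcal O_\Lambda[1/s]$.

A *signal* is an output $A(p,s)=\alpha(s,\xi)\in\mathcal O_{\mathbb R^n}$ of a formula regular on $\mathbb R^n$. Its *slope* is $\nabla_\xi\alpha(0,0)$. ¤

A regular formula can be executed for all small $\xi\in\Lambda$ and small $s\ne0$. Regularity passes to smaller coordinate subspaces.

Regularity on $\Lambda$ is also preserved when a formula is called with arguments $(p+u,\sigma)$, provided that $\sigma$ is a positive integer power of $s$ times a unit, and that $\xi'=(s\xi+u)/\sigma$ is analytic, takes values in $\Lambda$ and vanishes at the origin. Indeed, such a call just substitutes $(\sigma,\xi')$ for $(s,\xi)$.

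**Lemma 3:** Let $A_1,\dots,A_k$ be signals of cost at most $K$ with linearly independent slopes. Choose a $k$-dimensional coordinate subspace $\Lambda$ on which the slopes, as linear forms, remain independent. Then there is a formula $T$, regular on $\Lambda$, with values in $\Lambda$ and cost at most $2k(k+2)K$, such that under (12)

$$p+T(p,s)=x^*+s^2\tau(s,\xi),\qquad\tau\text{ analytic},\quad\tau(0,0)=0.\tag{13}$$

**Proof:** If $k=0$, take $T=0$. Otherwise number the coordinates so that $e_1,\dots,e_k$ span $\Lambda$. For $i,j\le k$ compute

$$D_{ij}=\frac{A_i(p+s^2e_j,s)-A_i(p,s)}s=\frac{\alpha_i(s,\xi+se_j)-\alpha_i(s,\xi)}s,$$

$$E_i=\frac{A_i(p,s)-A_i(p,s+s^2)}s=\frac{\alpha_i(s,\xi)-\alpha_i(s+s^2,\xi/(1+s))}s.$$

These germs are analytic. Modulo $s$,

$$D_{ij}\equiv\frac{\partial\alpha_i}{\partial\xi_j}(0,\xi),\qquad E_i\equiv\sum_{j\le k}\xi_j\frac{\partial\alpha_i}{\partial\xi_j}(0,\xi).$$

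Hence $\det D$ is a unit, and Cramer's rule gives $D^{-1}E\equiv\xi$. Put $T_0=-sD^{-1}E$, with the components outside $\Lambda$ set to zero. This costs at most $k(k+2)K$, and $p+T_0=x^*+s^2\tau_0(s,\xi)$ with $\tau_0$ analytic.

Now let $T(p,s)=\frac13[4T_0(p,s)-T_0(p,2s)]$. Then (13) holds with $\tau=\frac43[\tau_0(s,\xi)-\tau_0(2s,\xi/2)]$. ¤

The formula $T$ converges rapidly inside the slice $x^*+\Lambda$. It cannot behave in the same way in a parallel slice, which contains no nearby zero of $g$. The next lemma turns the first discrepancy into a new signal.

**Lemma 4:** Under the assumptions of Lemma 3, suppose that $k<n$. Then there is a signal of cost at most $1+2k(k+2)K\lceil\log m\rceil$ whose slope is independent of those of $A_1,\dots,A_k$.

**Proof:** Let $J=\lceil\log m\rceil$, and let $\Pi$ be the formula which computes

$$u_0=0,\qquad u_{j+1}=u_j+T(p+u_j,s^{2^j})\ \ (0\le j<J),\qquad G=\|g(p+u_J)\|^2.\tag{14}$$

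For $\xi\in\Lambda$, (13) gives $p+u_j=x^*+s^{2^j}\xi_j$, where $\xi_0=\xi$ and $\xi_{j+1}=\tau(s^{2^j},\xi_j)$. Each $\xi_j$ is analytic, lies in $\Lambda$ and vanishes at the origin. Hence $\Pi$ is regular on $\Lambda$, and there $G\in s^{2m}\mathcal O_\Lambda$.

Now run $\Pi$ with $\xi$ ranging over $\mathbb R^n$. A nonzero element of $\mathcal O_{\mathbb R^n}[1/s]$ can be written uniquely as $s^d\alpha(s,\xi)$, with $\alpha$ analytic and $\alpha(0,\cdot)\not\equiv0$. Call an element *faithful* if it is zero, or if $\alpha(0,\cdot)$ does not vanish identically on $\Lambda$.

A faithful element has the same order in $s$ as its restriction to $\Lambda$. It is a power of $s$ times a unit whenever its restriction is. Consequently, as long as all the scalars computed so far are faithful, the next operation of $\Pi$ satisfies Definition 3 on $\mathbb R^n$.

Suppose that all the scalars were faithful. Then $G\in s^{2m}\mathcal O_{\mathbb R^n}$. But $u_J\in\Lambda$ by construction, so (2) gives

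$$G\ge\gamma^2\big(|s|\operatorname{dist}(\xi,\Lambda)\big)^{2m-2}.$$

For a fixed small $\xi\notin\Lambda$ and $s\to0$, this is a contradiction.

There is therefore a first unfaithful scalar $s^d\alpha(s,\xi)$, and the initial part of $\Pi$ which computes it is regular on $\mathbb R^n$. The germ $a=\alpha(0,\cdot)$ is nonzero and vanishes on $\Lambda$.

Let $V$ be the span of the given slopes, so that $\mathbb R^n=\Lambda\oplus V^\perp$. If $\nabla a(v)\in V$ for all small $v$, then $a$ is locally constant along $V^\perp$, and hence zero. So there are arbitrarily small rational vectors $v$ with $\nabla a(v)\notin V$.

Choose such a $v$ so small that the finitely many analytic germs involved are defined near $(0,v)$ and the units do not vanish there. Run the initial part of $\Pi$ at $(p+sv,s)$ and divide the result by $s^d$. This formula is regular on $\mathbb R^n$. Its output $\alpha(s,\xi+v)$ has slope $\nabla a(v)$, and its cost is at most that of $\Pi$. ¤

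**Theorem 3:** Let $x^*$ be a local minimum point of an analytic function, with order at most $m$ and defect at most $c$. Then there are $\delta,\bar s\in(0,1/2]$ and a formula $\Theta$ of cost at most $C_n(\log m)^c$ such that

$$0<s\le\bar s,\quad\|p-x^*\|\le\delta s\quad\Longrightarrow\quad\|p+\Theta(p,s)-x^*\|\le\delta s^2.\tag{15}$$

The constant $C_n$ depends only on $n$, while $\delta$, $\bar s$ and $\Theta$ depend on $f$ and $x^*$.

**Proof:** Each $g_i(p)/s$ is a signal of cost 1 whose slope is the $i$th row of $H(x^*)$. If $H(x^*)=0$, Lemma 4 with $k=0$ gives a signal of cost 1 with nonzero slope. So we start with at least $n-c$ signals of cost 1 with independent slopes.

At most $c$ applications of Lemma 4 produce $n$ signals with independent slopes. Each application multiplies the cost by $O(n^2\log m)$. Lemma 3 then gives $T$ with $\Lambda=\mathbb R^n$.

Let $\Theta$ be the total displacement from applying $T$ twice with the same $s$. If $s$ and $\|\xi\|$ are at most a sufficiently small $\delta$, the first application leaves an error $O(s^2)$. By (13), the second leaves $s^2\tau(s,O(s))=O(s^3)$. This gives (15) for small $\bar s$. ¤

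**Comment:** The proof does not use the fact that $g$ is a gradient. It applies to any isolated real zero of an analytic system of equations, with $m$ defined by (2).

It remains to remove the dependence of $\Theta$ on $f$.

**Theorem 4:** Given $n$, $c$ and $m$, there is a single method whose price is at most $C_n(\log m)^c$ on every problem in $\mathcal F(n,c,m)$.

**Proof:** Let $B=C_n(\log m)^c$. List the formulas with $n$ outputs and cost at most $B$ as $\Theta_2,\Theta_3,\dots$, in such a way that each occurs infinitely often. Compute the iterates $x_i\to x^*$ of the Algorithm only as they are needed. Trial $\nu=2,3,\dots$ sets

$$p_0=x_\nu,\quad s_0=1/\nu,\qquad p_{j+1}=p_j+\Theta_\nu(p_j,s_j),\quad s_{j+1}=s_j^2.$$

The trial is abandoned in favor of the next if a division by zero occurs, or if one of the following tests fails:

$$\|p_{j+1}-p_j\|\le s_j,\qquad\|p_j-x_i\|\le s_j+1/i\quad\text{with } i=\nu+\lfloor\sqrt j\rfloor.\tag{16}$$

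The reported estimate is the current $p_j$.

By Theorem 2, $i\|x_i-x^*\|\to0$. By (15), a trial with $\nu$ large and $\Theta_\nu=\Theta$ would never be abandoned. Hence some trial runs forever.

In that trial, the second test in (16) gives $p_j\to x^*$. The first then gives $\|p_j-x^*\|\le2s_j\le2\cdot2^{-2^j}$. By Theorem 2, $p_j$ is reached after at most $Bj+O(\sqrt j)$ evaluations. ¤

## 6. A Lower Bound on the Price

We shall construct a difficult function while the method runs. Until the last paragraph of the proof of Theorem 5, let $n=c+1\ge2$, and let all evaluation points lie in $\Omega=[-1,1]^n$.

Let $\mathcal A$ be the Banach algebra of real power series $u=\sum u_\alpha x^\alpha$ with finite norm $[u]=\sum|u_\alpha|2^{|\alpha|}$. On $\Omega$,

$$|u|\le[u],\qquad\sum_k|\partial u/\partial x_k|\le\tfrac12[u].\tag{17}$$

The *jet* of a function at a point means its value, gradient and Hessian there.

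Fix even integers $2=m_1<m_2<\dots<m_n$. A *configuration* consists of $Y_1,\dots,Y_n,U_1,\dots,U_{n-1}\in\mathcal A$ whose *deviation* $\sum[Y_k-x_k]+\sum[U_k-1]$ is at most $1/2$. Here $x_k$ is the $k$th coordinate function. A configuration defines

$$F_1=Y_1^2,\qquad F_k=U_{k-1}F_{k-1}+Y_k^{m_k}\quad(2\le k\le n).\tag{18}$$

On $\Omega$ we have $F_k\ge Y_k^{m_k}$. To *answer* a point is to report the jet of the current $F_n$ there.

**Definition 4:** Property $\mathsf P(k,N,E)$ is the following statement. Let $\varepsilon$ be sufficiently small, let $P\in\mathcal A$ satisfy $[P]\le1$, and let the deviation be at most $1/2-\varepsilon$. Then any $N$ successively presented points can be answered, while altering only $Y_1,\dots,Y_k,U_1,\dots,U_{k-1}$, so that:

(a) each alteration adds a multiple of $P$ in $\mathcal A$, and the norms of the alterations sum to at most $\varepsilon$;

(b) the jet of $F_k$, and hence of $F_n$, at each of these points does not change after it is answered;

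(c) at the end, each of the $N$ points $z$ satisfies $|P(z)|<\varepsilon$ or $|Y_k(z)|\ge\varepsilon^E$. ¤

In this section, smallness thresholds and $O(\cdot)$ constants depend only on the integer parameters.

Property $\mathsf P(1,1,7)$ holds. Before answering $z$, add $\pm\varepsilon P$ to $Y_1$, with the sign that makes $|Y_1(z)|\ge\varepsilon|P(z)|$.

We shall use the following construction three times. Let $Y$ be one of the $Y_k$, and let $0<\delta\le\min\{\theta,12^{-3}\}$. Let $Z$ be a finite set of points, each satisfying $|P(z)|<\theta$ or $|Y(z)|\ge\delta$. Put $L_z=P-P(z)$ in the first case and $L_z=Y-Y(z)$ otherwise. Define

$$Q=P\prod_{z\in Z}(L_z/6)^3.\tag{19}$$

Then $[Q]\le1$, and $Q$ has zero jet on $Z$. Where $|P|\ge2\theta$ and $|Y|\le\delta/2$, every $|L_z|$ is at least $\delta/2$. Hence

$$|Q|\ge\delta^{4|Z|+1}\quad\text{on }\{|P|\ge2\theta,\ |Y|\le\delta/2\}.\tag{20}$$

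**Lemma 5:** For positive integers $b$ and $D$, $\mathsf P(k,N,D)$ implies $\mathsf P(k,bN,2(4bND)^b)$.

**Proof:** Write $Y=Y_k$ and put

$$\theta_j=2^{j-b}\varepsilon,\qquad\delta_0=\varepsilon^2,\qquad\gamma_j=\delta_j^{4bN},\qquad\delta_{j+1}=\gamma_j^D.$$

We answer $b$ blocks of $N$ points, so that after $j$ blocks every answered point satisfies $|P|<\theta_j$ or $|Y|\ge\delta_j$.

Suppose this holds for $j$. Form $Q$ by (19) from the answered points, with $(\theta,\delta)=(\theta_j,\delta_j)$. Answer the next block by $\mathsf P(k,N,D)$, with $(Q,\gamma_j)$ in place of $(P,\varepsilon)$. The alterations are multiples of $Q$, so they change no jet at an earlier point.

A new point ends with $|Y|\ge\delta_{j+1}$, or else it has $|Q|<\gamma_j$. In the latter case, (20) shows that either $|P|<\theta_{j+1}$, or $|Y|>\delta_j/2$ before the block. The last possibility leaves $|Y|\ge\delta_j/2-\gamma_j\ge\delta_{j+1}$ after the block.

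The case $j=b$ gives (c), and $\sum\gamma_j\le\varepsilon$ gives (a). ¤

The next lemma passes to the next variable and replaces the large exponent by a small one.

**Lemma 6:** If $R\ge1$ and $m_k\ge8NRm_{k-1}$, then $\mathsf P(k-1,N,R)$ implies $\mathsf P(k,N,7N)$.

**Proof:** Answer the $N$ points by $\mathsf P(k-1,N,R)$ with $(P,\varepsilon/2)$. Write $Y=Y_k$ and $F=F_{k-1}$. Call an answered point *far* if $|P|<\varepsilon/2$ or $|Y|\ge\varepsilon/2$ there, and *near* otherwise. At near points,

$$F\ge(\varepsilon/2)^{Rm_{k-1}}.\tag{21}$$

Form $Q$ by (19) from the far points, with $\theta=\delta=\varepsilon/2$. We replace $Y$ by $Y'=Y+\lambda Q$, where $\lambda\in[0,\varepsilon/8]$ is chosen as follows.

At a point with $|Y|>\varepsilon/4$ we automatically have $|Y'|\ge\varepsilon/8$. At a point with $|P|\ge\varepsilon$ and $|Y|\le\varepsilon/4$, (20) shows that $|Y'|<\varepsilon^{7N}$ only for $\lambda$ in an interval of length $O(\varepsilon^{3N-1})$. For small $\varepsilon$, some $\lambda$ avoids all these intervals. This gives (c).

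We now conceal the change by altering $U_{k-1}$ at the same time. We have

$$Y'^{m_k}-Y^{m_k}=\lambda QW,\qquad W=\sum_{j=0}^{m_k-1}Y'^jY^{m_k-1-j}.$$

If there are no near points, nothing more is needed. Otherwise, for $u=Y$ or $Y'$, divide the polynomial $t^j$ by $\prod_{z\text{ near}}(t-u(z))^3$. In the remainder, the coefficient of $t^l$, where $l<3N$, is zero or a homogeneous polynomial of degree $j-l$ in the numbers $u(z)\in[-\varepsilon,\varepsilon]$.

Substituting $u$ into the remainder therefore gives an element of norm $O(\varepsilon^{j-3N})$ with the same jets as $u^j$ at the near points. Doing this in every term of $W$ yields a $\widetilde W$ with the same jets as $W$ at the near points, and with $[\widetilde W]=O(\varepsilon^{m_k-1-6N})$.

Next define $I$, a polynomial in $F$, by

$$1-IF=\prod_{z\text{ near}}\big(1-F/F(z)\big)^3.$$

By (21), $[I]=O(\varepsilon^{-3NRm_{k-1}})$. Subtract $\lambda Q\widetilde WI$ from $U_{k-1}$. By the assumption on $m_k$, this alteration has norm $O(\varepsilon^3)$, so (a) holds.

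The combined change in $F_k$ is $\lambda Q(W-\widetilde WIF)$. The factor $Q$ has zero jet at the far points, and the last factor has zero jet at the near points. Hence (b) holds. ¤

**Theorem 5:** Let $1\le c\le n-1$. There are positive constants $a_n$ and $\bar m_n$ such that, for $m\ge\bar m_n$, every method in the sense of Definition 2 has price at least

$$a_n\frac{(\log m)^c}{(\log\log m)^{c+1}}\tag{22}$$

on some problem in $\mathcal F(n,c,m)$ that has exactly one critical point.

**Proof:** First let $n=c+1$. For an integer $b\ge2$, put

$$R_k=2(28b^{2k-1})^b,\qquad m_{k+1}=8b^kR_km_k.$$

Starting from $\mathsf P(1,1,7)$, Lemmas 5 and 6 give in turn $\mathsf P(k,b^k,R_k)$ and $\mathsf P(k+1,b^k,7b^k)$. Hence $\mathsf P(n,N,7N)$ holds with $N=b^c$. Moreover, $\log m_n$ is at most $b\log b$ times a constant depending on $n$. So we can have $m_n\le m$ with $b$ of order $\log m/\log\log m$.

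By (17), the map $x\mapsto x-Y(x)$, where $Y=(Y_1,\dots,Y_n)$, is a contraction of $\Omega$ with constant $1/4$ in the maximum norm. Thus $Y$ has a unique zero in $\Omega$. Alterations of total norm $\varepsilon$ move this zero by at most $2\varepsilon$. They therefore change the value at the zero of any fixed $P$ with $[P]\le1$ by at most $\varepsilon$.

Treat each estimate reported by the method as a further point to be answered. This doubles the number of points. Start with $Y_k=x_k$, $U_k=1$, $P_0=1$ and a small $\varepsilon_0$, and put $\varepsilon_{j+1}=\varepsilon_j^{36N^2}$. After $j$ blocks of $N$ points we maintain three conditions:

- $[P_j]\le1$;
- $P_j$ has zero jet at all answered points;
- $|P_j|\ge4\varepsilon_j$ at the current zero of $Y$.

Answer the next block by $\mathsf P(n,N,7N)$ with $(P_j,\varepsilon_j)$. Let $P_{j+1}$ be given by (19) for this block, with $P=P_j$, the function $Y_n$, $\theta=\varepsilon_j$ and $\delta=\varepsilon_j^{7N}$. At the new zero, $|P_j|\ge3\varepsilon_j$ and $Y_n=0$. By (20), $|P_{j+1}|\ge\varepsilon_j^{35N^2}\ge4\varepsilon_{j+1}$ there. So the three conditions persist.

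The configurations converge in $\mathcal A$. The limit has deviation at most $2\varepsilon_0$ and agrees with every answer. Its zero $x^*$ satisfies $|P_j(x^*)|\ge2\varepsilon_j$. By (17), each of the first $jN$ points is at distance more than $\varepsilon_j$ from $x^*$. Since

$$\log\log(1/\varepsilon_j)=j\log(36N^2)+\log\log(1/\varepsilon_0),$$

the price of converging to $x^*$ is at least $N/(2\log(36N^2))$. This is of the order (22).

We now check the properties of the limit function. We have $F_n=\sum V_kY_k^{m_k}$, with $V_k=U_k\cdots U_{n-1}$ and $V_n=1$. Define a vector field $X$ by $\langle X,\nabla Y_k\rangle=Y_k/m_k$. For small $\varepsilon_0$,

$$\langle X,\nabla F_n\rangle=\sum_k\big(V_k+\langle X,\nabla V_k\rangle\big)Y_k^{m_k}\ge\tfrac12\sum_kY_k^{m_k}.$$

Here $\|X\|=O(\|Y\|)$, and $\|Y(x)\|$ is comparable to $\|x-x^*\|$. Hence $x^*$ is the only critical point in $\Omega$, and it is a minimum point of order at most $m_n$. The Hessian there has rank 1, so the defect is $c$.

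Finally, for any $n\ge c+1$, let $F$ be the function of $c+1$ variables constructed above, and take

$$f(x)=F(\tanh x_1,\dots,\tanh x_{c+1})+\sum_{k>c+1}x_k^2,$$

with the origin as starting point. The jet of $f$ at any point is determined by one jet of $F$, so the construction can be run against the given method. Since $\tanh$ does not increase distances, the bound on the errors persists. The order, the defect and the uniqueness of the critical point are unchanged. For small $\varepsilon_0$, $F(0)$ is less than the minimum of $F$ on the boundary of $\Omega$, so the initial level set is bounded. ¤

Theorems 4 and 5 show that, for fixed $n$ and $1\le c\le n-1$, the optimal worst case price on $\mathcal F(n,c,m)$ is $(\log m)^{c+o(1)}$ as $m\to\infty$. We have not determined the exact power of $\log\log m$. For nonisolated minimum points we have shown only that the price is finite.
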